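# Gradient Descent on the Cramér Loss Turns Ensemble Disagreement into a Confidence Bound for Linear Distributional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection ensembles explore by treating the 1-Wasserstein distance between distributional value models as a measure of their error, although all members receive the same data and targets. We prove that such disagreement can be a confidence bound, and trace this to the inductive bias of the projection. We study linear categorical models without a softmax, refitted by full-batch gradient descent from a prescribed sparse initialization on a sufficiently fine grid. For a loss of order $p$ and every dataset, two oppositely initialized models disagree at features $\phi$ in proportion to $\|\Lambda^{-1/(2p)}\phi\|$, up to a factor $O(\sqrt{\log T})$. Here $\Lambda$ is the regularized Gram matrix and $T$ bounds the sample size. The Cramér loss, $p=1$, therefore produces the elliptical confidence width.

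When target laws are linear in the features and the initialization is large enough, the disagreement between one Cramér model and *any* probability-valued member, such as a quantile model, matches their total true error up to the same factor, with high probability. With two Cramér members, the disagreement bonus gives regret $\tilde O(d\sqrt T)$ in linear bandits and matches LSVI-UCB in linear MDPs up to logarithms. No label noise, bootstrap resampling or division of the data among members is used.

## 1 Introduction

An optimistic agent in reinforcement learning (RL) needs to know how wrong its value estimates may be. A common substitute for this knowledge is the disagreement within an ensemble. When members are trained on perturbed or resampled data, the substitution has a statistical rationale, since the variation between members imitates the variation between datasets.

Zanger et al. (2024) proposed an ensemble without this rationale. Its quantile and categorical members see identical transitions and fit identical targets. They differ in their prior functions and in how they *project* return distributions. The authors argued that a projection, combined with gradient descent, carries an inductive bias strong enough to make the members' Wasserstein distance a useful measure of uncertainty. Their experiments support this, and their theory shows how local distributional errors propagate. The step connecting the two, that disagreement controls the local error, is assumed.

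There is reason to doubt that step. Members with the same data share their sampling error, and training erases their initial differences. For linear least-squares models trained by gradient descent on the summed loss, these differences vanish exponentially in the number $t$ of observations of an input, while the error decays only as $t^{-1/2}$.

In this paper, we show that a projection can slow this forgetting to the statistical rate, in all feature directions at once. Throughout, categorical members are linear, have no softmax, and are refitted from a fixed sparse initialization (Definition 1). Our contributions are as follows.

(1) We determine how the projection governs disagreement. A loss of order $p$ gives $\|\Lambda^{-1/(2p)}\phi\|$ on every dataset, up to scale and a factor $O(\sqrt{\log T})$. Within this family, only the Cramér loss gives the confidence width (Theorem 1).

(2) For linear target laws and a large enough initialization, we prove the assumed step: disagreement and true error are equivalent up to $O(\sqrt{\log T})$. The second member may be any probability-valued model, even a misspecified one (Theorem 2). This yields optimistic bounds and, given independent data for each stage, a guarantee for the propagated bonus (Corollaries 3 and 4).

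(3) We prove that two Cramér members with shared targets explore linear MDPs at the regret rate of LSVI-UCB, up to logarithms (Theorem 5). Once the initialization is fixed, the agent is deterministic.

## 2 Related Work

Our setting builds on categorical and quantile distributional RL (Bellemare et al., 2017; Dabney et al., 2018). Rowland et al. (2018) identified the categorical projection as an orthogonal projection in the Cramér metric. Bellemare et al. (2019) introduced linear models of signed atom masses trained with a Cramér loss, and our members are of this kind. The Wasserstein bonus and its propagation are due to Zanger et al. (2024).

Ensembles with prior functions have mostly been compared with Bayesian posteriors. In linear regression, priors combined with perturbed data reproduce the posterior (Osband et al., 2018; Dwaracherla et al., 2022). Pearce et al. (2020) study priors alone as an approximation. Zanger et al. (2026) obtain an exact correspondence for wide networks in a noise-free model. Our second theorem allows noisy targets and is a frequentist guarantee.

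The closest regret guarantees perturb or partition the data. Linear ensemble sampling attains $\tilde O(d^{3/2}\sqrt T)$ with $\tilde O(d)$ perturbed models (Janz et al., 2026; Hwang and Oh, 2026). Ash et al. (2022) regress on resampled noise and obtain $\tilde O(d\sqrt{T\log|\mathcal A|})$. Ishfaq et al. (2021) use resampled noise in linear MDPs, and Cassel and Rosenberg (2026) reach minimax tabular regret by partitioning the data. Our members have many outputs, so we claim no computational saving over these methods.

We borrow the view of early stopping as a spectral filter (Yao et al., 2007) and the regret arguments of Abbasi-Yadkori et al. (2011) and Jin et al. (2020). The idea that an extra coordinate can produce a fractional power of an operator comes from Caffarelli and Silvestre (2007). Here that coordinate is the return.

## 3 Background

We consider episodic MDPs with horizon $H$, finitely many actions and rewards in $[0,1/H]$, so that returns lie in $[0,1]$. An input $x=(s,a)$ has features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|\le1$. Given inputs with features $\phi_1,\dots,\phi_t$, where $t\le T$ and $T\ge2$, put
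$$\Lambda=I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad \sigma_p(\phi)=\|\Lambda^{-1/(2p)}\phi\|.$$
The usual elliptical confidence width is $\sigma_1(\phi)=\|\phi\|_{\Lambda^{-1}}$.

### 3.1 Categorical and quantile representations

For signed measures of total mass one, $w_1$ denotes the $L^1$ distance between distribution functions. For probability measures this is the 1-Wasserstein distance. It always bounds the difference of the means.

Take atoms $z_k=k\Delta$ for $k=0,\dots,K$, with $K$ even and $\Delta=2/K$. The grid covers $[0,2]$, twice the range of returns. The *tail vector* $F(\nu)\in\mathbb R^K$ has entries
$$F_k(\nu)=\frac1\Delta\int_{z_{k-1}}^{z_k}\nu((z,\infty))\,dz .$$
It is nonincreasing when $\nu$ is a probability measure. Moreover, $w_1(\nu,\nu')\ge\Delta\|F(\nu)-F(\nu')\|_1$, with equality for measures on the grid.

The **categorical projection** $\Pi_C\nu$ is the measure on the grid with tail vector $F(\nu)$. For distributions on $[0,1]$, it preserves the mean and has $w_1$ error at most $\Delta$. The **quantile projection** $\Pi_Q\nu$ puts equal mass on the $K$ midpoint quantiles and has error at most $1/K$.

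We also use a repair map $\mathsf R$. It sets $F_k=0$ for $k>K/2$, clips the other entries to $[0,1]$ and sorts them in decreasing order (cf. Chernozhukov et al., 2010). None of these steps increases the $\ell_1$ distance to the tail vector of a distribution on $[0,1]$.

### 3.2 Projection losses

Define $B\in\mathbb R^{(K-1)\times K}$ by $(BF)_e=F_e-F_{e+1}$, and let $A=BB^\top$. The vector $q(\nu)=BF(\nu)$ lists the masses of the interior atoms of $\Pi_C\nu$. A unit-mass measure on the grid is determined by these masses and its mean:
$$F=\tfrac12\,\mathrm{mean}\cdot\mathbf 1+B^\top A^{-1}q .$$
The two summands are orthogonal. Hence the squared Cramér distance $\Delta\|F-F'\|_2^2$ is the case $p=1$ of
$$\tfrac12(\mathrm{mean}-\mathrm{mean}')^2+\Delta\,(q-q')^\top A^{-p}(q-q'). \tag{1}$$
We call (1) the *loss of order $p$*. It fixes the metric in which targets are projected onto the model class. At $p=0$, its second term is a squared error on the masses.

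## 4 Disagreement in projection ensembles

A member predicts the mean $\theta^\top\phi$ and the interior masses $W^\top\phi$, where $W\in\mathbb R^{d\times(K-1)}$. Its initialization uses directions $u_1,\dots,u_J\in\mathbb R^d$ such that
$$\frac1J\sum_j(u_j^\top v)_+\ge\frac{\|v\|}8,\qquad \frac1J\sum_j|u_j^\top v|\le\|v\|\qquad\text{for all }v. \tag{2}$$
Such directions exist with $J=O(d)$, and Gaussian draws provide them (Appendix A.1). Below, $c,C>0$ and the integer $\kappa\ge1$ depend only on $p$. The values of $c$ and $C$ may change between lines.

**Definition 1 (member of order $p>0$ and scale $\alpha$).** Let
$$m=\lceil(T+1)^{1/(2p)}\rceil,\qquad n=\kappa m,\qquad K=4Jn,$$
and fix any integer $N\ge4(T+1)(2\kappa J)^{2p}$. Let $U\in\mathbb R^{d\times(K-1)}$ have column $u_j$ at position $e_j=K/2+(2j-1)n$ and zero columns elsewhere.

The buffer holds examples $(\phi_i,\nu_i)$, whose targets $\nu_i$ are distributions on $[0,1]$. It is seeded with the $d$ standard basis vectors, each with target $\delta_0$. Starting from $\theta=0$ and $W=\alpha U$, the member takes $N$ gradient steps on the loss (1) summed over the buffer, with one step size for each block:
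$$\theta\leftarrow\theta-\frac1N\sum_i\phi_i\big(\theta^\top\phi_i-\mathrm{mean}(\nu_i)\big),\qquad
W\leftarrow W-\frac1{Nm^{2p}}\sum_i\phi_i\big(W^\top\phi_i-q(\nu_i)\big)^\top A^{-p}. \tag{3}$$

The initialization places prior functions on $J$ evenly spaced atoms in $(1,2)$. The seeds account for the identity matrix in $\Lambda$ and do not count towards $T$. We call a member of order 1 a *Cramér member*. For $J=O(d)$ it has $K=O(d\sqrt T)$ atoms.

**Theorem 1.** *Let $\eta^+$ and $\eta^-$ be members of order $p$ with scales $\alpha>0$ and $-\alpha$, trained on the same buffer of at most $T$ examples. For every such buffer and every $\phi$, their predictions have the same mean and*
$$c\,\alpha\,\sigma_p(\phi)\;\le\;w_1\big(\eta^+(\phi),\eta^-(\phi)\big)\;\le\;C\alpha\sqrt{\log T}\;\sigma_p(\phi).$$

All proofs are in Appendix A. To see the mechanism, consider an eigendirection of $\Lambda$ with eigenvalue $\lambda$. Gradient descent fits the frequency $\xi$ along the return axis at a speed proportional to $\lambda/\xi^{2p}$. An initial atom contains all frequencies, and training removes those below a multiple of $\lambda^{1/(2p)}$. What remains is the atom surrounded by compensating mass, at a distance proportional to $\lambda^{-1/(2p)}$. The Wasserstein metric measures this distance.

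After $t$ observations of a unit vector, the disagreement there is of order $(1+t)^{-1/(2p)}$, up to the logarithm. For $p<1$ it vanishes polynomially faster than the confidence width, and for $p>1$ polynomially slower. No rescaling removes either mismatch.

The proof uses (2) only on the span of $\phi_1,\dots,\phi_t,\phi$. On a finite input set $\mathcal X$, a union bound over these spans shows that $J=O(T\log(2|\mathcal X|)+\log(1/\delta))$ Gaussian directions suffice with probability $1-\delta$, however large $d$ is. Theorem 1 thus extends to kernels on $\mathcal X$ with diagonal at most one. There, $\sigma_1$ is the Gaussian process posterior standard deviation under unit noise variance.

### 4.1 From disagreement to optimistic bounds

We now pair a Cramér member with a member of an arbitrary kind.

**Assumption 1 (linear target laws).** There is a vector $\mu$ of $d$ signed measures on $[0,1]$ with $\|\int f\,d\mu\|\le b\|f\|_\infty$ for bounded measurable $f$, such that $\phi(x)^\top\mu$ is a probability distribution for every input $x$. Inputs $x_t$ may be chosen adaptively. Given the past and $x_t$, the random target $\nu_t$ has expectation $\phi(x_t)^\top\mu$.

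Write $\eta_*(x)=\Pi_C(\phi(x)^\top\mu)$ for the projected true law.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, let $\eta_C$ be a Cramér member with scale*
$$\alpha\ge C_0\sqrt{(b^2+d)\log(KT/\delta)}. \tag{4}$$
*With probability at least $1-\delta$, the following hold for all $t\le T$, all inputs $x$ and all probability distributions $\eta_Q$ with finite mean. With all quantities evaluated at $x$ and $D=w_1(\eta_C,\eta_Q)$:*

*(a) $D\ge c\,\alpha\,\sigma_1$ and $w_1(\eta_C,\eta_*)\le C\alpha\sqrt{\log T}\,\sigma_1$.*

*(b) Disagreement is equivalent to error:*
$$D\;\le\;w_1(\eta_C,\eta_*)+w_1(\eta_Q,\eta_*)\;\le\;C\sqrt{\log T}\;D .$$

*(c) The mixture $\eta_E=\frac12(\eta_C+\eta_Q)$ satisfies $|\mathrm{mean}(\eta_E)-\mathrm{mean}(\eta_*)|\le D$.*

Because the statement is uniform in $\eta_Q$, this member may be a quantile network trained on the same targets. The two members cannot agree by accident. The remnant of the initialization contains negative mass, which no probability-valued member can reproduce, and its size tracks the statistical error.

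By (c), $\mathrm{mean}(\eta_E)+D$ is an upper confidence bound. This is the action rule of Zanger et al. (2024), with bonus coefficient one.

**Corollary 3.** *Consider a contextual bandit with finite action sets, whose targets $\nu_t=\delta_{r_t}$ satisfy Assumption 1. Take equality in (4), let $\eta_{Q,t}$ be any probability-valued second member with finite means, and maximize $\mathrm{mean}(\eta_E)+D$ in each round. With probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le C\sqrt{(b^2+d)\,dT}\,\log^{3/2}(KT/\delta)+2\sum_{t\le T}w_1(\eta_{Q,t},\eta_*)(x_t).$$
*The last sum is absorbed into the first term if $\eta_{Q,t}$ is obtained by applying $\Pi_Q\mathsf R$ to the ridge regression estimate of the tail vector.*

### 4.2 Propagation of disagreement through mixture targets

Fix a deterministic policy $\pi$ with return distributions $\eta_h^\pi$. Suppose that, at stage $h$, the joint law of reward and successor state is $\phi(s,a)^\top\mu_h$, where $\|\int f\,d\mu_h\|\le b\|f\|_\infty$. Each stage has its own independent batch of at most $T$ transitions.

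Starting from $\hat\eta_{H+1}=\delta_0$, fit the ensemble backwards. The target for a transition $(s,a,r,s')$ is the law of $\min\{1,r+Z\}$ with $Z\sim\hat\eta_{h+1}(s',\pi_{h+1}(s'))$. The second member at stage $h$ may depend on batches $h,\dots,H$ in any way. Let $\hat\eta_h$ be the mixture after repair by $\mathsf R$, and let $D_h$ be the disagreement.

**Corollary 4.** *In this setting, suppose (4) holds with $\delta/H$ in place of $\delta$. With probability at least $1-\delta$, for all $(s,a)$,*
$$w_1(\hat\eta_1,\eta_1^\pi)(s,a)\le C\sqrt{\log T}\;\mathbb E_\pi\Big[\sum_{h=1}^HD_h(s_h,a_h)\,\Big|\,s_1=s,\ a_1=a\Big]+H\Delta .$$

Thus the value function of the intrinsic reward $D$ bounds the error in the entire return distribution.

## 5 Deep exploration with two Cramér members

For online control we need only linear expectations. Assume that for every stage $h$ and measurable $V$ with values in $[0,1]$,
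$$\mathbb E[r+V(s')\mid s,a]=\phi(s,a)^\top w_{h,V},\qquad \|w_{h,V}\|\le2\sqrt d. \tag{5}$$
This holds in the linear MDPs of Jin et al. (2020). Initial states may be chosen adversarially.

Before each episode, set $V_{H+1}=0$ and do the following for $h=H,\dots,1$.

1. Give each stored stage-$h$ transition a target on $[0,1]$ with mean $r+V_{h+1}(s')$. Its shape is arbitrary.
2. Fit two Cramér members $\eta_h^\pm$ with scales $\pm\alpha$ to these shared targets, and put $D_h=w_1(\eta_h^+,\eta_h^-)$.
3. Let $Q_h$ be their common mean plus $D_h$, clipped to $[0,(H-h+1)/H]$, and put $V_h=\max_aQ_h$.

The agent then acts greedily with respect to $Q_h$.

**Theorem 5.** *Assume (5) and let $\iota=\log(KTH/\delta)$. For $\alpha=C_0'd\sqrt\iota$, with a suitable absolute constant $C_0'$, the regret over $T$ episodes satisfies*
$$\mathrm{Regret}(T)\le C\,d^{3/2}H\sqrt T\,\iota^{3/2}$$
*with probability at least $1-\delta$. For $H=1$, the choice $\alpha=C_0'\sqrt{d\iota}$ gives $\mathrm{Regret}(T)\le Cd\sqrt T\,\iota^{3/2}$ with the same probability.*

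For $J=O(d)$ and rewards rescaled to $[0,1]$, the first bound is $\tilde O(d^{3/2}H^2\sqrt T)$, the rate of LSVI-UCB. The second is the rate of LinUCB. The agent obtains its bonus from the updates (3) alone and never inverts $\Lambda$.

## 6 Conclusion

We have shown that, for linear categorical models with a sparse initialization, the projection loss determines how quickly gradient descent forgets that initialization. For the Cramér loss this rate is the statistical one. Wasserstein disagreement between members with identical data then measures their error and supports efficient exploration.

The results do not cover softmax outputs, feature learning or warm-started training, and so do not analyze the deep agent PE-DQN as implemented. In addition, our multi-step regret bound uses two Cramér members. For an arbitrary second member, we prove regret bounds only in bandits, and multi-step guarantees only for policy evaluation.

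## A Appendix

### A.1 Preliminaries

We use two results of Abbasi-Yadkori et al. (2011). Let $\|\phi_t\|\le1$ and $\Lambda_t=I+\sum_{i\le t}\phi_i\phi_i^\top$.

**P.1** Suppose $\phi_t$ is predictable and $\epsilon_t$ is a martingale difference that conditionally lies in an interval of length one. With probability at least $1-\delta$, for all $t\le T$,
$$\Big\|\sum_{i\le t}\phi_i\epsilon_i\Big\|^2_{\Lambda_t^{-1}}\le d\log(1+T)+2\log(1/\delta).$$

**P.2** $\sum_{t\le T}\|\phi_t\|_{\Lambda_{t-1}^{-1}}\le\sqrt{2dT\log(1+T)}$.

**Directions satisfying (2).** Draw $u_j\sim\mathcal N(0,I/4)$ independently. For a unit vector $v$, we have $\mathbb E(u_j^\top v)_+=1/\sqrt{8\pi}\in(0.19,0.2)$. Let $Z$ be the largest absolute deviation of $\frac1J\sum_j(u_j^\top v)_+$ from this value over unit $v$.

Symmetrization and contraction give $\mathbb EZ\le C\sqrt{d/J}$, and $Z$ is $J^{-1/2}$-Lipschitz in $(u_j)_j$. By Gaussian concentration, $Z\le0.06$ with probability at least $1-\delta$ once $J\ge C(d+\log(1/\delta))$. Since $|y|=y_++(-y)_+$, this implies (2). The same argument applies within any fixed subspace, with its dimension in place of $d$.

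**Gradient descent as a filter.** Identify a member with $\Theta=\frac12\theta\mathbf 1^\top+WA^{-1}B\in\mathbb R^{d\times K}$, so that its tail vector is $\Theta^\top\phi$. Subscripts on such matrices denote columns, and we write $|M|_\phi=\Delta\|M^\top\phi\|_1$.

Let $\chi_0,\dots,\chi_{K-1}$ be an orthonormal eigenbasis of $B^\top B$, with $\chi_0\propto\mathbf 1$ and eigenvalues $a_l=4\sin^2(\pi l/2K)$. For $l\ge1$, the vector $B\chi_l$ is an eigenvector of $A$ with eigenvalue $a_l$, and it is proportional to $(\sin(\pi le/K))_e$.

Put $\rho_0=1$ and $\rho_l=(m^2a_l)^{-p}$ for $l\ge1$. Since $a_l\ge4/K^2$ for $l\ge1$, every $\rho_l$ is at most $(2\kappa J)^{2p}$. Hence $0\preceq\rho_l\Lambda/N\preceq I$.

Let $\hat\Theta=\Lambda^{-1}\sum_i\phi_iF(\nu_i)^\top$ be the ridge estimate. The updates (3) read
$$\Theta\chi_l\leftarrow\Theta\chi_l-\frac{\rho_l}N\Lambda(\Theta-\hat\Theta)\chi_l .$$
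Define $\psi(y)=(1-y/N)_+^N$, and define a linear operator $\Psi$ by $(\Psi M)\chi_l=\psi(\rho_l\Lambda)M\chi_l$. After $N$ steps,
$$\Theta=\alpha R+(I-\Psi)\hat\Theta,\qquad R:=\Psi(UA^{-1}B). \tag{6}$$
Since $B\mathbf 1=0$, we have $R\mathbf 1=0$. The term $\alpha R$ therefore does not affect the mean.

### A.2 Proof of Theorem 1

For $\lambda\in[1,T+1]$, put $\omega=\lambda^{1/(2p)}/m\in[1/m,1]$. Let $f(y)=y^{-2}\psi(|y|^{-2p})$, with $f(0)=0$, and define
$$\hat g_\lambda(\xi)=\omega^{-2}f\Big(\frac{2\sin(\xi/2)}{\omega}\Big).$$
This function is even, nonnegative and $2\pi$-periodic, and
$$\hat g_\lambda(\pi l/K)=\psi(\rho_l\lambda)/a_l\qquad(1\le l<K). \tag{7}$$
Let $g_\lambda(i)$, $i\in\mathbb Z$, be its Fourier coefficients, and put $\nabla g_\lambda(i)=g_\lambda(i)-g_\lambda(i-1)$.

**Lemma 6.** *With constants independent of $\kappa$ and $N$,*
$$g_\lambda(0)\ge\frac c\omega,\qquad |g_\lambda(i)|\le\frac{Cm^2}{\omega\,i^2}\quad(i\ne0),\qquad \sum_i\Big(1+|i|+\frac{i^2}m\Big)\nabla g_\lambda(i)^2\le\frac C{\omega^2}.$$

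*Proof.* Since $N\ge4$, the function $\psi$ is $C^2$ on $[0,\infty)$ and $|\psi^{(k)}(y)|\le e^{-y/2}$ for $k\le2$. Also $\psi\ge1/4$ on $[0,1]$. It follows that $f$ is $C^2$, that $f\ge1/16$ on $[1,2]$, and that
$$|f(y)|+|f'(y)|+|f''(y)|\le C/(1+y^2).$$
For small $|y|$, this bound holds because $\exp(-|y|^{-2p}/2)$ dominates every power of $1/|y|$.

Write $y=2\sin(\xi/2)/\omega$ for $\xi\in[-\pi,\pi]$. Then $|y'|,|y''|\le1/\omega$ and $|y|\ge2|\xi|/(\pi\omega)$, so
$$\int_{-\pi}^\pi(1+y^2)^{-1}\,d\xi\le C\omega. \tag{8}$$

The set where $y\in[1,2]$ has length at least $\omega$. Since $\hat g_\lambda\ge0$, this proves the first claim.

Next, $|\hat g_\lambda''|\le C\omega^{-4}(1+y^2)^{-1}$. Two integrations by parts and (8) give $|g_\lambda(i)|\le C\omega^{-3}i^{-2}$. The second claim follows from $\omega\ge1/m$.

Finally, $\nabla g_\lambda$ has Fourier transform $G(\xi)=(1-e^{-\mathrm i\xi})\hat g_\lambda(\xi)$, which satisfies
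$$|G|=\omega^{-1}|y|f(y),\qquad |G'|\le\omega^{-2}\big(f(y)+|yf'(y)|\big).$$
Parseval's identity and (8) give $\sum_i\nabla g_\lambda(i)^2\le C\omega^{-1}$ and $\sum_ii^2\nabla g_\lambda(i)^2\le C\omega^{-3}$. The third claim follows from $1+|i|+i^2/m\le2(\omega^{-1}+\omega i^2)$. ∎

**Lemma 7.** *If $\kappa$ is large enough, depending only on $p$, then the following hold for all $\phi$.*

*(i) If $\sum_e|W_e^\top v|\le L\|v\|$ for all $v$, then $|\Psi(WA^{-1}B)|_\phi\le C(L/J)\sqrt{\log T}\,\sigma_p(\phi)$.*

*(ii) For every nonincreasing $F\in\mathbb R^K$, we have $\Delta\sum_{k>K/2}|\phi^\top R_k-F_k|\ge c\,\sigma_p(\phi)$.*

*Proof.* Extend the columns of $W$ to an odd $2K$-periodic sequence, with $W_0=W_K=0$. Let $g(i)$ be the symmetric matrix obtained by applying $\lambda\mapsto g_\lambda(i)$ to $\Lambda$, and put
$$Y_e=\sum_{i\in\mathbb Z}g(i)W_{e-i}.$$
The series converges absolutely by Lemma 6. The sequence $Y$ is odd and $2K$-periodic, so $Y_0=Y_K=0$. We claim that
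$$\big(\Psi(WA^{-1}B)\big)_k=Y_k-Y_{k-1}. \tag{9}$$
By linearity, it suffices to take $W_e=v\sin(\pi le/K)$ with $\Lambda v=\lambda v$. Convolution multiplies this sequence by $\hat g_\lambda(\pi l/K)$. By (7), both sides of (9) then equal $a_l^{-1}\psi(\rho_l\lambda)(W_k-W_{k-1})$.

Write $\sigma=\sigma_p(\phi)$. Applying Lemma 6 in an eigenbasis of $\Lambda$, with $\omega^{-1}=m\lambda^{-1/(2p)}$, gives
$$\|g(0)\phi\|\ge cm\sigma,\qquad \|g(i)\phi\|\le\frac{Cm^3\sigma}{i^2},\qquad \sum_i\Big(1+|i|+\frac{i^2}m\Big)\|\nabla g(i)\phi\|^2\le Cm^2\sigma^2. \tag{10}$$

(i) One period contains each column of $W$ twice, up to sign. By (9),
$$\sum_{k=1}^K|\phi^\top(Y_k-Y_{k-1})|\le\sum_i\sum_{k=1}^K|W_{k-i}^\top\nabla g(i)\phi|\le2L\sum_i\|\nabla g(i)\phi\|.$$
We have $\sum_i(1+|i|+i^2/m)^{-1}\le C(1+\log m)\le C\log T$. By Cauchy–Schwarz and (10), the right side is therefore at most $CLm\sigma\sqrt{\log T}$. Multiplying by $\Delta=1/(2\kappa Jm)$ proves (i).

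(ii) Take $W=U$. The blocks $(e_j-n,e_j+n]$ partition $(K/2,K]$. For $F\in\mathbb R^K$, define
$$I_j(F)=\sum_{e_j-n<k\le e_j}F_k-\sum_{e_j<k\le e_j+n}F_k .$$
If $F$ is nonincreasing, then $I_j(F)\ge0$. Consequently,
$$\sum_{k>K/2}|\phi^\top R_k-F_k|\ge\sum_j\big(-I_j(R^\top\phi)\big)_+ . \tag{11}$$
By (9), $I_j(R^\top\phi)=\phi^\top(2Y_{e_j}-Y_{e_j-n}-Y_{e_j+n})$. The extension of $U$ is supported on odd multiples of $n$, so
$$I_j(R^\top\phi)=2u_j^\top g(0)\phi+\varepsilon_j,\qquad \varepsilon_j=\sum_{i\in n\mathbb Z\setminus\{0\}}\big(2U_{e_j-i}-U_{e_j-n-i}-U_{e_j+n-i}\big)^\top g(i)\phi .$$
For each fixed shift, the $J$ indices are distinct modulo $2K$. The upper bounds in (2) and (10) thus give
$$\sum_j|\varepsilon_j|\le8J\sum_{i\in n\mathbb Z\setminus\{0\}}\|g(i)\phi\|\le C\kappa^{-2}Jm\sigma .$$
The lower bounds in (2) and (10) give
$$\sum_j\big(-2u_j^\top g(0)\phi\big)_+\ge\tfrac J4\|g(0)\phi\|\ge cJm\sigma .$$
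The constants in these two displays do not depend on $\kappa$. Fix $\kappa$ so that $C\kappa^{-2}\le c/2$. The right side of (11) is then at least $cJm\sigma/2$, and multiplying by $\Delta$ proves (ii). ∎

*Proof of Theorem 1.* By (6), the two members differ by $2\alpha R$. Their means agree, and their distance is $2\alpha|R|_\phi$. Apply Lemma 7(i) with $W=U$ and $L=J$, and Lemma 7(ii) with $F=0$. ∎

### A.3 Proof of Theorem 2

Put $\beta=\sqrt{(b^2+d)\log(KT/\delta)}$ and $\sigma=\sigma_1(\phi)$. The tail vector of $\eta_*$ is $\Theta_*^\top\phi$, where $\Theta_{*,k}=\int F_k(\delta_y)\,\mu(dy)$. These columns have norm at most $b$ and vanish for $k>K/2$. By (6),
$$\Theta=\Theta_*+\alpha R+E,\qquad E=(I-\Psi)(\hat\Theta-\Theta_*)-\Psi\Theta_* . \tag{12}$$

*Sampling error.* Let $M=\hat\Theta-\Theta_*$. Its columns are
$$M_k=\Lambda^{-1}\Big(\sum_i\phi_i\epsilon_{ik}-\Theta_{*,k}\Big),\qquad \epsilon_{ik}=F_k(\nu_i)-\phi_i^\top\Theta_{*,k}.$$
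By P.1 and a union bound over $k$, with probability at least $1-\delta$ we have $\|M_k\|_\Lambda\le C\beta$ for all $k$ and all $t\le T$. The rest of the proof is deterministic on this event.

The matrix $I-\psi(\rho_l\Lambda)$ commutes with $\Lambda$ and has norm at most one. Hence
$$\|((I-\Psi)M)^\top\phi\|_2^2\le\sigma^2\sum_l\|M\chi_l\|_\Lambda^2=\sigma^2\sum_k\|M_k\|_\Lambda^2\le CK\beta^2\sigma^2 .$$
Since $\Delta K=2$, Cauchy–Schwarz gives $|(I-\Psi)M|_\phi\le C\beta\sigma$.

*Bias.* Write $\Theta_*=\frac12\theta_*\mathbf 1^\top+W_*A^{-1}B$, where $\theta_*=\int y\,\mu(dy)$ and $W_{*,e}=\int q_e(\delta_y)\,\mu(dy)$. The first summand contributes $|\phi^\top\psi(\Lambda)\theta_*|$ to $|\Psi\Theta_*|_\phi$. This is at most $b\sigma$, because $\psi(\lambda)\le e^{-\lambda}\le\lambda^{-1/2}$.

The functions $y\mapsto q_e(\delta_y)$ are nonnegative and sum to at most one. Applying Assumption 1 to their signed sums gives $\sum_e|W_{*,e}^\top v|\le b\|v\|$. By Lemma 7(i), the second summand contributes at most $Cb\sqrt{\log T}\,\sigma$.

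Together these bounds give, for an absolute constant $C_1$,
$$|E|_\phi\le C_1\beta\sigma. \tag{13}$$

*Conclusion.* Let $c_1$ be the constant in Lemma 7(ii), and take $C_0=3C_1/c_1$. The vector $F(\eta_Q)/\alpha$ is nonincreasing, and $\Theta_*$ vanishes on the upper half of the grid. By (12), (13) and Lemma 7(ii),
$$D\ge\Delta\sum_{k>K/2}|\phi^\top\Theta_k-F_k(\eta_Q)|\ge c_1\alpha\sigma-C_1\beta\sigma\ge\tfrac23c_1\alpha\sigma\ge2C_1\beta\sigma .$$
By Lemma 7(i),
$$w_1(\eta_C,\eta_*)\le\alpha|R|_\phi+|E|_\phi\le C\alpha\sqrt{\log T}\,\sigma .$$
This proves (a).

The triangle inequality places the sum of the two errors between $D$ and $D+2w_1(\eta_C,\eta_*)$. With (a), this proves (b).

Since $R$ does not affect the mean, $|\mathrm{mean}(\eta_C)-\mathrm{mean}(\eta_*)|\le|E|_\phi\le D/2$. Also $|\mathrm{mean}(\eta_E)-\mathrm{mean}(\eta_C)|\le D/2$. This proves (c). ∎

### A.4 Proofs of Corollaries 3 and 4

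*Corollary 3.* The mean of $\eta_*(x)$ is the expected reward at $x$. By Theorem 2(c), the regret in round $t$ is at most
$$2D(x_t)\le2w_1(\eta_C,\eta_*)(x_t)+2w_1(\eta_{Q,t},\eta_*)(x_t).$$
Sum the first term using Theorem 2(a) and P.2.

For the stated quantile member, the bound on $M_k$ in A.3 gives $|\hat\Theta-\Theta_*|_\phi\le C\beta\sigma$. The map $\mathsf R$ does not increase this error, and $\Pi_Q$ adds at most $1/K\le T^{-1/2}$. Apply P.2 again. ∎

*Corollary 4.* Condition on the batches after stage $h$. The target is then a fixed function of $(r,s')$, so Assumption 1 holds at stage $h$ with the same $b$. By a union bound, Theorem 2 holds at all stages with probability at least $1-\delta$.

Let $\nu_h(s,a)$ be the expected target. By Theorem 2(b), convexity of $w_1$ and the property of $\mathsf R$,
$$w_1(\hat\eta_h,\nu_h)\le w_1(\hat\eta_h,\Pi_C\nu_h)+\Delta\le C\sqrt{\log T}\,D_h+\Delta .$$
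The map $z\mapsto\min\{1,r+z\}$ is 1-Lipschitz, and the truncation does not affect true returns. Coupling the two backups through the same transition gives
$$w_1(\nu_h,\eta_h^\pi)(s,a)\le\mathbb E\big[w_1(\hat\eta_{h+1},\eta_{h+1}^\pi)(s',\pi_{h+1}(s'))\mid s,a\big].$$
Add the two inequalities and iterate over $h$, as in the propagation argument of Zanger et al. (2024). ∎

### A.5 Proof of Theorem 5

*Covering.* By (6), the bonus is $D_\Lambda(\phi)=2\alpha|R|_\phi$, which depends on the data only through $\Lambda$. For $I\preceq\Lambda,\Lambda'\preceq(T+1)I$, telescoping the $N$-th powers gives
$$\|\psi(\rho_l\Lambda)-\psi(\rho_l\Lambda')\|\le\rho_l\|\Lambda-\Lambda'\|\le K^2\|\Lambda-\Lambda'\|.$$
By (2), $\|u_j\|\le J$ and $d\le J\le K$. Also $\|A^{-1}B\|\le K/2$. Thus, for $\|\phi\|\le1$,
$$|D_\Lambda(\phi)-D_{\Lambda'}(\phi)|\le2\alpha K^4\|\Lambda-\Lambda'\|.$$
Every function $V_h$ computed by the agent is determined by a pair $(\theta,\Lambda)$ with $\|\theta\|\le T$ and $I\preceq\Lambda\preceq(T+1)I$. The class of all such functions therefore has a $1/T$-cover in the supremum norm whose log-cardinality is at most $Cd^2\log(\alpha KT)$.

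*Confidence.* At each stage, apply P.1 to $\epsilon_i=r_i+V(s_i')-\phi_i^\top w_{h,V}$ for every $V$ in the cover for stage $h+1$. Replacing $V$ by a function within $1/T$ changes the norm in P.1 by at most 2. With probability at least $1-\delta/2$, the ridge estimate $\hat\theta$ for the labels $r+V_{h+1}(s')$ thus satisfies
$$\|\hat\theta-w\|_\Lambda\le Cd\sqrt{\log(\alpha KTH/\delta)},\qquad w=w_{h,V_{h+1}},$$
in all episodes and stages.

The members' common mean head is $\theta=(I-\psi(\Lambda))\hat\theta$. Therefore
$$|\phi^\top(\theta-w)|\le\sigma_1(\phi)\big(\|\hat\theta-w\|_\Lambda+\|w\|\big)\le Cd\sqrt{\log(\alpha KTH/\delta)}\;\sigma_1(\phi).$$
The logarithm is at most $\log C_0'+C\iota$. For large $C_0'$, the right side is at most $c\alpha\sigma_1(\phi)\le D_h(\phi)$, by Theorem 1. For $H=1$, only $V=0$ occurs and no cover is needed. The factor multiplying $\sigma_1$ is then $C\sqrt{d\iota}$, so the smaller scale suffices.

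*Regret.* The expectation in (5), for $V=V_{h+1}$, lies in the clipping interval of $Q_h$. On the event above,
$$0\le Q_h(s,a)-\mathbb E[r+V_{h+1}(s')\mid s,a]\le2D_h(s,a).$$
By backward induction, the left inequality gives $V_h\ge V_h^*$. For the greedy policy $\pi$, the right inequality gives
$$(V_h-V_h^\pi)(s_h)\le2D_h(s_h,a_h)+\mathbb E\big[(V_{h+1}-V_{h+1}^\pi)(s_{h+1})\mid s_h,a_h\big].$$
Sum over stages and episodes. The regret is at most twice the sum of the bonuses at the visited pairs, plus a martingale with $TH$ increments bounded by 2.

By Azuma's inequality, the martingale is at most $C\sqrt{TH\iota}$ with probability at least $1-\delta/2$. By Theorem 1 and P.2, the bonuses sum to at most $C\alpha H\sqrt{dT}\log T$. Substituting either value of $\alpha$ proves the corresponding bound. ∎
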